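# MAXIMUM LIKELIHOOD, BEST APPROXIMATION AND SUPPORTING LINES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Egger considered positive, symmetric, continuously differentiable error densities that decrease strictly on the positive axis. He showed that such a density has the form $\beta e^{-|w|^p/\alpha}$ if, for every linear model, its Maximum Likelihood Estimates are the Best Approximations in one fixed norm. We give a short proof, using a supporting line in the plane and one integration. A separate complement shows that positivity, symmetry and a strict global maximum at the origin are the only assumptions needed on the density, and that the norm must be a multiple of the $\ell^p$ norm.

A linear model can be fitted to data by making the residual small or by making it likely. Let $K$ be a subspace of $\mathbf R^n$ and let $z\in\mathbf R^n$. A point of $K$ is a Best Approximation (BA) to $z$ in the norm $\|\ \|$ if it minimizes $\|z-x\|$ over $x\in K$. It is a Maximum Likelihood Estimate (MLE) for $z$, under independent errors with density $\rho$, if it maximizes $\prod_i\rho(z_i-x_i)$ over $x\in K$. Throughout, we assume

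(i) $\rho(0)>\rho(w)=\rho(-w)>0$ for $w\ne0$,

and we write
$$M(w)=\log\rho(0)-\log\rho(w).$$
Then $M$ is even, $M(0)=0$, and $M(w)>0$ for $w\neq0$. The MLEs are the minimizers of $\sum_i M(z_i-x_i)$.

Appending zero coordinates does not change this sum, so both problems make sense in the space $X$ of finitely supported real sequences. Call $\rho$ and a norm on $X$ *paired* if the BAs and the MLEs coincide for every finite dimensional subspace $K\subset X$ and every $z\in X$. When
$$\rho(w)=\beta e^{-|w|^p/\alpha},\qquad \alpha,\beta>0,\quad 1\le p<\infty, \tag{1}$$
the sum to be minimized is $\|z-x\|_p^p/\alpha$. This gives the following familiar fact.

THEOREM 1. *The density* (1) *is paired with the $\ell^p$ norm.*

Recovering a density from its MLEs is a problem going back to Gauss; see [**3**] for its history. The main result of Egger [**4**, Theorem 3] is a converse to Theorem 1. It says that $\rho$ has the form (1) if it is paired with some norm and satisfies (i) together with

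(ii) $\rho$ is continuously differentiable,

(iii) $\log\rho$ is strictly decreasing on $(0,\infty)$.

Egger's proof, the only earlier one known to me, fits constants to vectors of zeros and ones of arbitrary length. It uses the likelihood equation as both a necessary and a sufficient condition, and argues that the fitted constants are dense in $[0,1]$. It then extends an identity for $\rho'/\rho$ by continuity and quotes the solution of Cauchy's multiplicative equation.

We keep Egger's starting point, which is to combine the likelihood equation with the fact that BAs scale with the data. The change is to choose the residual first and the subspace afterwards. This is possible because a ball in a normed plane has a supporting line at each boundary point, a fact basic to orthogonality in normed spaces [**5**]. Two coordinates then suffice, and no density argument is needed. The remaining calculation follows the principle behind Bergson's theorem on additive homothetic utilities [**2**], and integrating a functional equation to obtain a differential equation is a standard device [**1**]. No result from these sources is assumed.

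The next theorem contains Egger's, as one sees by restricting the norm on $X$ to the first two coordinates.

THEOREM 2. *Let $\rho$ be a differentiable density satisfying* (i), *and let $\|\ \|$ be a norm on $\mathbf R^2$. Suppose that, for every one dimensional subspace $K$ and every $z\in\mathbf R^2$, each* BA *to $z$ from $K$ is an* MLE. *Then $\rho$ has the form* (1), *with $p>1$.*

PROOF. Fix $t\in\mathbf R$ and put $z=(t,1)$. The ball $\{x:\|x\|\le\|z\|\}$ has a supporting line $z+K$ at $z$, where $K$ is spanned by some $(u,v)\neq(0,0)$. This line misses the open ball, so $0$ is a BA to $z$ from $K$. By homogeneity, $0$ is a BA to $\lambda z$ for every $\lambda>0$, and hence an MLE. Thus $M(\lambda t+su)+M(\lambda+sv)$ is least at $s=0$, and
$$uM'(\lambda t)+vM'(\lambda)=0. \tag{2}$$
Equation (2) and its case $\lambda=1$ form a linear system with the nonzero solution $(u,v)$. The determinant therefore vanishes:
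$$M'(1)M'(\lambda t)=M'(\lambda)M'(t). \tag{3}$$

This holds for all $t$ and all $\lambda>0$. Taking antiderivatives in $t$ and evaluating between $0$ and $1$ gives
$$M'(1)M(\lambda)/\lambda=M'(\lambda)M(1).$$
Since $M(1)>0$, this reads $\lambda M'(\lambda)=pM(\lambda)$ with $p=M'(1)/M(1)$. Hence $\lambda^{-p}M(\lambda)$ has derivative zero on $(0,\infty)$, and by symmetry $M(w)=M(1)|w|^p$ for $w\ne0$. Finally, $M$ has its minimum at $0$, so $M'(0)=0$, which forces $p>1$. This is (1) with $\beta=\rho(0)$ and $\alpha=1/M(1)$. □

REMARKS. The proof of Egger's theorem is now complete. It used neither (iii), nor the continuity of $\rho'$, nor the implication from MLE to BA. The dimension cannot be lowered, since on $\mathbf R^1$ every density satisfying (i) has the same MLEs as the absolute value has BAs.

Differentiability excludes the Laplace density, $p=1$, and Theorem 2 does not name the norm. Both points can be settled with a little more work. We use two standard facts:

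(a) A Lebesgue measurable function $g:\mathbf R\to\mathbf R$ with $2g(a)\le g(a-s)+g(a+s)$ for all $a,s$ is convex [**7**].

(b) A convex function on $\mathbf R$ is differentiable outside a countable set and is locally Lipschitz. A locally Lipschitz function on an interval is an indefinite integral of its derivative.

In the proof below, the first paragraph adapts the symmetry argument of [**4**, Example 1]. The last is Koldobsky's method [**6**] for recovering a norm from its orthogonality relation.

THEOREM 3. *Let $\rho$ be a Lebesgue measurable density satisfying* (i), *and let $\|\ \|$ be a norm on $X$. They are paired if and only if, for some $1\le p<\infty$, the density $\rho$ has the form* (1) *and $\|\ \|$ is a positive multiple of $\|\ \|_p$.*

PROOF. Sufficiency follows from Theorem 1, so assume the pairing. In the first two coordinates, let $z=(a,a)$ and let $K$ be spanned by $(1,-1)$. The BAs form a nonempty convex set. The MLEs correspond to the minimizers of $M(a-s)+M(a+s)$, so they form a set symmetric about $0$. Since the two sets agree, $0$ is an MLE. Thus $2M(a)\le M(a-s)+M(a+s)$, and $M$ is convex by (a).

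Let $\lambda,\mu>0$ be points where $M$ is differentiable. For all but countably many $t$, the function $M$ is also differentiable at $\lambda t$ and $\mu t$. For these $t$, the derivation of (2) applies to both $\lambda$ and $\mu$, so
$$M'(\mu)M'(\lambda t)=M'(\lambda)M'(\mu t).$$
Integrating over $0\le t\le1$ gives $M'(\mu)M(\lambda)/\lambda=M'(\lambda)M(\mu)/\mu$. Fix $\mu$ and put $p=\mu M'(\mu)/M(\mu)$. Then $p\ge1$, because $M$ is convex and $M(0)=0$. The function $\lambda^{-p}M(\lambda)$ is locally Lipschitz on $(0,\infty)$ with derivative zero almost everywhere, so it is constant. This proves (1).

By Theorem 1, the norms $\|\ \|$ and $\|\ \|_p$ now have the same BAs. Let $x,y\in X$ be linearly independent, and set
$$z_r=x+r(y-x),\qquad g(r)=\|z_r\|,\qquad h(r)=\|z_r\|_p.$$
The functions $g$ and $h$ are positive and convex. Let $s$ be a point where both are differentiable. In the plane spanned by $x$ and $y$, a supporting line gives a one dimensional subspace $K$ from which $0$ is a BA to $z_s$ in the first norm, and hence in both. Let $f$ be the linear functional on this plane that vanishes on $K$ and has $f(z_s)=1$. Since $z_r\in f(z_r)z_s+K$, we have
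$$g(r)\ge f(z_r)g(s),\qquad h(r)\ge f(z_r)h(s)$$
for all $r$, with equality at $r=s$. Therefore $g'(s)/g(s)=f(y-x)=h'(s)/h(s)$. By (b), $\log(g/h)$ is constant. Comparing $r=0$ with $r=1$ yields $\|x\|/\|x\|_p=\|y\|/\|y\|_p$. For dependent nonzero vectors this equality follows from homogeneity, so the two norms are proportional. □

Among densities satisfying (i), then, Theorem 1 lists all the pairings, up to a rescaling of the norm. For any other such density, no norm reproduces maximum likelihood even for all lines through the origin in the plane.
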